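# Graph Domain Adaptation Without a Discriminability Assumption: The Sharp Price of Lipschitz Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-transport bounds for graph domain adaptation (GDA) contain two competing terms: a domain divergence multiplied by a Lipschitz constant, and the best joint error $\omega$ attainable with that constant. Spectral regularization is meant to balance them, but $\omega$ is usually just assumed to be small. We bound it for graphs that are noisy observations of an *arbitrary* random signal, a class that includes sparse contextual block models. (**i**) Imposing Lipschitz constants $C_X$ on features and $C_A$ on edges costs $O(1/C_X+1/C_A^2)$ in normalized risk over the Bayes predictor, on average over the observation level. The rate does not depend on graph size, and one predictor attains it on both domains. (**ii**) Hence every cheap transport plan between unlabeled graphs also aligns the two Bayes predictors, without a covariate shift assumption. (**iii**) Under feature and edge shifts of sizes $\delta_X$ and $\delta_A$, a tuned Lipschitz constraint gives error $O(\delta_X^{2/3}+\delta_A)$. (**iv**) These exponents are optimal, and no predictor does better against arbitrary shifts.

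## 1 Introduction

You et al. (2023) bound the target error of a graph neural network (GNN) by its source error, a Lipschitz constant times a Wasserstein distance, and a discriminability term $\omega$. They relate sensitivity to edges to the *spectral smoothness* (SS) of the filters, and sensitivity to features to their *maximum frequency response* (MFR). Their method penalizes these quantities, expecting that some intermediate Lipschitz constant makes both terms small.

That expectation needs a proof. The Bayes predictor on a graph with $N$ nodes can be global, can undergo phase transitions, and can have a Lipschitz constant of order $N$. If every accurate predictor behaved this way, no regularizer could make the bound useful. A change in edge statistics also changes the Bayes predictor, so covariate shift fails. The question is therefore: *how much accuracy does a Lipschitz constraint cost, and can one constrained predictor serve two different graph domains?*

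(**i**) **A bound on discriminability.** The cost is $O(1/C_X+1/C_A^2)$ (Theorem 1). The signal needs no independence, locality, spectral gap or identifiability.

(**ii**) **Marginal alignment implies conditional alignment.** Any coupling that keeps unlabeled source and target graphs close also keeps their Bayes predictions close (Theorem 2). In the GDA bound, $\omega$ is replaced by a power of the divergence (Corollary 1).

(**iii**) **The location of the sweet spot.** With $\tau=\delta_X^{2/3}+\delta_A$, the constants $C_X=1/\tau$ and $C_A=1/\sqrt\tau$ give error $O(\tau)$.

(**iv**) **Matching lower bounds** (Section 5).

The results concern the full class of Lipschitz predictors. We do not claim that the optimal ones are spectral GNNs or are efficiently computable.

## 2 Related Works

**Domain adaptation.** The joint error term comes from Ben-David et al. (2010), and its optimal-transport form from Redko et al. (2017) and Shen et al. (2018). For arbitrary labels, aligning marginals does not control it (Zhao et al., 2019). Courty et al. (2017) assume approximate Lipschitzness along a transport plan. We prove a property of this kind.

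**Shifts between graph domains.** Conditional shift in block models is studied by Zhu et al. (2023), Liu et al. (2024) and Noh & Ha (2026). Bollobás & Riordan (2011) and Hirst (2019) study couplings of sparse random graphs in edit distance. Different block models can be coupled with $o(N)$ edits, so a small divergence does not mean that the parameters are close.

**Robust inference.** Community detection under adversarial edits is understood in several specific models and regimes (Ding et al., 2021; Liu & Moitra, 2022; Mohanty et al., 2024). Those works give efficient algorithms. Our guarantee is information-theoretic, but compares with the exact Bayes risk for every prior. Randomized smoothing (Cohen et al., 2019) is also general, but its Lipschitz bound for $N$ bounded outputs grows like $\sqrt N$.

**Information and estimation.** The formulas of Tweedie and Robbins express the Bayes predictor through the law of the observations (Robbins, 1956). We use the identities of Guo et al. (2005; 2008) and a pinning argument in the style of Montanari (2008). The closest earlier tools are Wasserstein continuity of entropy (Polyanskiy & Wu, 2016) and mismatched estimation (Verdú, 2010; Atar & Weissman, 2012). They compare two Bayes risks, or two Bayes predictors at the *same* input. Bounding $\omega$ requires comparing predictions at different, adversarially coupled inputs.

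## 3 Preliminaries

**Problem setup.** Let $\mathcal E$ be a finite set of edge slots with weights $\rho_e>0$, and fix $b\ge2$. Usually $\mathcal E$ consists of all node pairs and $\rho_e=d/N$. Directed and multi-relational graphs are also allowed.

A *domain* is any compactly supported law $\mu$ of a signal
$$Z=(M,\Theta)\in\mathbb R^{N\times D}\times[1,b]^{\mathcal E}.$$
At observation level $t>0$ we see the graph $G=(X,A)$, where
$$X=\sqrt t\,M+\Xi,\qquad A_e\sim\mathrm{Poisson}(t\rho_e\Theta_e).$$
Here $\Xi$ is standard Gaussian, and all observations are independent given $Z$. Write $\mathbb P_t$ for the law of $G$. All domains share this observation mechanism, but their signal laws may be unrelated.

Define
$$\|Z\|^2=\|M\|_F^2+\sum_e\rho_e\Theta_e^2,\qquad V=\mathbb E\|M\|_F^2+\sum_e\rho_e .$$
With several domains, $V$ is the largest of their values. A sparse contextual block model has $M_v=u_{Y_v}$ and $\Theta_{vw}=B_{Y_vY_w}$, so $V\asymp N$. Throughout, $c$ denotes constants depending only on $b$.

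**Labeling function and regret.** The labeling function is the Bayes predictor $m_t(G)=\mathbb E[Z\mid G]$. Its $\Theta$-part solves link prediction, and its $M$-part gives node posteriors (Section 4.2). The regret of a predictor $h$ is
$$r_t(h)=\mathbb E\|h(G)-Z\|^2-\mathbb E\|m_t(G)-Z\|^2=\mathbb E\|h(G)-m_t(G)\|^2 .$$
Most bounds are averaged over $t\in[1,2]$. This averaging cannot simply be dropped (Section 5). Section 4.3 gives versions at a fixed level.

**Stable predictors.** Put $|A-A'|_1=\sum_e|A_e-A'_e|$. Call $h$ *$(C_X,C_A)$-stable* if, for **all** graphs $G,G'$,
$$\|h(G)-h(G')\|^2\le C_X^2\|X-X'\|_F^2+C_A^2|A-A'|_1 .$$
Since $A$ is integer-valued, $|A-A'|_1\le\|A-A'\|_F^2$. An equivariant stable predictor is thus $\max\{C_X,C_A\}$-Lipschitz, after matching its outputs, for the distance used by You et al. (2023):
$$\eta(G,G')=\min_P\big\{\|X-PX'\|_F+\|A-PA'P^{\mathsf T}\|_F\big\}.$$
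In their analysis, MFR plays the role of $C_X$ and SS that of $C_A$.

## 4 Methods

### 4.1 Bounding the Discriminability Term

The main step shows that a cheap perturbation which preserves the law of the graph cannot move the Bayes prediction far.

**Lemma 1.** For $0<\tau\le1/2$, put
$$d_\tau(G,G')=\frac{b^2}{\tau^2}\|X-X'\|_F^2+\frac{4b\log b}{\tau}|A-A'|_1 .$$
For every domain there is a function $\Delta_\tau\ge0$ with $\int_1^2\Delta_\tau(t)\,dt\le c\tau V$ such that, for every $t\in[1,2]$ and every coupling $(G,G')$ of $\mathbb P_t$ with itself,
$$\mathbb E\|m_t(G)-m_t(G')\|^2\le\mathbb E\,d_\tau(G,G')+\Delta_\tau(t).\tag{1}$$

*Proof.* See Appendix B.

The proof erases a fraction $\tau$ of the signal in $G$. This must lower the expected log-likelihood ratio by a known amount. If a nearby graph supported a very different signal, that signal would survive the erasure and keep the likelihood too high.

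The next lemma turns (1) into a predictor that is stable everywhere.

**Lemma 2.** If (1) holds at level $t$ for every self-coupling, there is a predictor $h$ with $r_t(h)\le\Delta_\tau(t)/2$ and $\|h(G)-h(G')\|^2\le d_\tau(G,G')$ for all $G,G'$.

*Proof.* See Appendix C.

**Theorem 1 (price of regularization).** For any $K$ domains and any $C_X,C_A>0$,
$$\int_1^2\ \inf_{h\ (C_X,C_A)\text{-stable}}\ \frac1K\sum_{j=1}^K r_t^{\,j}(h)\,dt\ \le\ cV\Big(\frac1{C_X}+\frac1{C_A^2}\Big)+2b\log K .$$
If the weights and domains are invariant under node permutations, the infimum may be restricted to equivariant predictors.

*Proof.* See Appendix C.

For $K=2$ this bounds the joint error of two *arbitrary* domains. In the sparse regime, the last term is negligible per node even for $e^{o(N)}$ domains.

### 4.2 Conditional Alignment and the Sweet Spot

A *shift of size $(\delta_X,\delta_A)$* is a measurable family, indexed by $t\in[1,2]$, of couplings of $G\sim\mathbb P^{\mathrm S}_t$ with another random graph $G'$, such that
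$$\int_1^2\mathbb E\|X-X'\|_F^2\,dt\le\delta_X^2V,\qquad\int_1^2\mathbb E|A-A'|_1\,dt\le\delta_A^2V.$$
An adversary who sees $G$ may choose $G'$.

**Theorem 2.** Let $\tau=\delta_X^{2/3}+\delta_A>0$. Let $h_t$ minimize the source risk among $(1/\tau,1/\sqrt\tau)$-stable predictors. For every shift of size $(\delta_X,\delta_A)$,
$$\int_1^2\mathbb E\|h_t(G')-m^{\mathrm S}_t(G)\|^2dt\le c\tau V.\tag{2}$$
If moreover $G'\sim\mathbb P^{\mathrm T}_t$ for a target domain, then
$$\int_1^2\mathbb E\|m^{\mathrm S}_t(G)-m^{\mathrm T}_t(G')\|^2dt\le c(\tau V+1),\tag{3}$$
$$\int_1^2r^{\mathrm T}_t(h_t)\,dt\le c(\tau V+1).\tag{4}$$

*Proof.* See Appendix D.

We can also state a bound in the form used by You et al. (2023). For a family of predictors $h=(h_t)$, put
$$\epsilon_{\mathrm S}(h)=\frac1{\sqrt V}\int_1^2\mathbb E_{\mathrm S}\|h_t-m^{\mathrm S}_t\|\,dt,\qquad w=\frac1{\sqrt V}\int_1^2W_1(\mathbb P^{\mathrm S}_t,\mathbb P^{\mathrm T}_t)\,dt,$$
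where $W_1$ uses the matching distance. Define $\epsilon_{\mathrm T}$ likewise.

**Corollary 1.** Suppose the weights and domains are permutation invariant and $w\le1$. For any equivariant predictors satisfying $\|h_t(G)-h_t(G')\|\le C_h(\|X-X'\|_F+\|A-A'\|_F)$,
$$\epsilon_{\mathrm T}(h)\le\epsilon_{\mathrm S}(h)+C_hw+c\big(w^{1/3}+V^{-1/2}\big).$$

*Proof.* See Appendix D.

This applies to any architecture. The predictor from Theorem 1 is only a comparator in the proof and need not belong to the hypothesis class.

**Node classification.** Suppose that in the target $M_v=u_{Y_v}$, with affinely independent class means $u_y$. Let $g$ be a $C_g$-Lipschitz affine map sending $u_y$ to the $y$-th basis vector. Applied to row $v$ of the $M$-part of $m^{\mathrm T}_t$, it returns the exact class posterior. So (4) gives
$$\int_1^2\frac1N\sum_v\mathbb E_{\mathrm T}\big\|g(h_t^M(G)_v)-\mathbb P^{\mathrm T}_t(Y_v=\cdot\mid G)\big\|_2^2\,dt\le cC_g^2\,\frac{\tau V+1}{N}.$$
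An affine head on the source representation is therefore nearly Bayes-optimal in the target. If the domains share their class means, they share this head, and no target labels are needed.

**Which constant should be regularized?** If only edges shift, the proof needs only the constraint $C_A\asymp\delta_A^{-1/2}$, and the error is $O(\delta_A)$. If only features shift, it needs only $C_X\asymp\delta_X^{-2/3}$, and the error is $O(\delta_X^{2/3})$. This quantifies, at the level of Lipschitz classes, the proposal to regularize SS in node transfer and MFR in link transfer.

### 4.3 Extensions to Fixed Levels and the Semi-Supervised Setting

Write $\mathcal B(t)=\mathbb E\|m_t-Z\|^2$ for the Bayes risk. At a fixed level, a stable predictor competes with a Bayes predictor that sees slightly less data.

**Corollary 2.** For $1\le t-\gamma<t\le2$, some $(C_X,C_A)$-stable $h$ satisfies, at level $t$,
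$$\mathbb E\|h(G)-Z\|^2\le\mathcal B(t-\gamma)+\frac{cV}{\gamma}\Big(\frac1{C_X}+\frac1{C_A^2}\Big).$$

*Proof.* See Appendix D.

When only features are constrained, an implicit layer gives an explicit solution.

**Lemma 3.** For $t>0$ and $0<\lambda<1$, the equation $h=m_t^M(X-\lambda\sqrt t\,h,A)$ has a unique solution $h(X,A)$. It is $1/(\lambda\sqrt t)$-Lipschitz in $X$, and
$$\mathbb E\|h-M\|_F^2\le\mathbb E\big\|M-\mathbb E[M\mid(1-\lambda)\sqrt t\,M+\Xi,\ A]\big\|_F^2+\tfrac\lambda2\,\mathbb E\|M\|_F^2 .$$

*Proof.* See Appendix E.

**Arbitrary labels.** Let the labels have any joint law with the signal, and suppose sparse noisy annotations are available. Model them by slots $(v,y)$ of weight $\alpha$, with $\Theta_{v,y}=1+(b-1)\mathbf 1\{Y_v=y\}$. Class posteriors are again affine functions of $m_t$. Theorem 1 applies to the enlarged graph, and the excess Brier risk per node is at most $r_t(h)/(\alpha(b-1)^2N)$.

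**Simple graphs.** Suppose only $\bar A_e=\min\{A_e,1\}$ is observed, and put $\bar G=(X,\bar A)$. Then $\mathbb E|A-\bar A|_1\le2b^2V\max_e\rho_e$. The regret of $h$ in this model is at most
$$\mathbb E\|h(\bar G)-m_t(G)\|^2\le2r_t(h)+4b^2C_A^2V\max_e\rho_e .$$
For bounded average degree, the extra cost per node is $O(C_A^2/N)$.

## 5 Tightness

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $k\ge4$ be an integer, let $\tau=1/k$, and let $N$ be sufficiently large. There are two domains with $D=1$, $b=2$, $\rho_e=1/N$ and $V\asymp N$ such that, at **every** $t\in[1,2]$, each has a self-coupling with
$$\mathbb E\|m_t(G)-m_t(G')\|^2\ge c_0\tau V.$$
In the first, $A=A'$ and $\mathbb E\|X-X'\|_F^2\le c\tau^3V$. In the second, $X=X'$ and $\mathbb E|A-A'|_1\le c\tau^2V$.

*Proof.* See Appendix F.

These domains are built from random codes and are not permutation invariant. They have three consequences, where $\|\cdot\|_{L^2}$ is taken under the coupling.

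(**i**) **Both exponents in Theorem 1 are optimal.** Every $h$ satisfies
$$\sqrt{c_0\tau V}\le2\sqrt{r_t(h)}+\|h(G)-h(G')\|_{L^2}.$$
For $C_X,C_A\ge1$, take $k$ to be a large multiple of $C_X$ in the first domain, or of $C_A^2$ in the second. Every stable predictor then has regret $\Omega(V/C_X)$ or $\Omega(V/C_A^2)$, respectively.

(**ii**) **Lipschitz regularization is minimax optimal against arbitrary shifts.** The couplings are shifts with $\delta_X^{2/3}+\delta_A=O(\tau)$, so (3) is sharp. Also, every predictor, stable or not, satisfies
$$\sqrt{c_0\tau V}\le\|h(G')-m_t(G)\|_{L^2}+\|h(G')-m_t(G')\|_{L^2}.$$
It thus has squared error $\Omega(\tau V)$ under this shift or under the zero shift, which matches (2). We do not claim optimality of (4) or Corollary 1, where the target is itself a domain.

(**iii**) **Some averaging is necessary.** With a single block, the construction gives a level at which the discrepancy is $\Omega(V)$ while the transport cost is an arbitrarily small fraction of $V$. For any fixed $C_X,C_A$, there is thus a domain and a level where every stable predictor has regret $\Omega(V)$.

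## 6 Conclusions

For graphs observed through Gaussian feature noise and Poisson edge sampling, the trade-off between stability and discriminability has sharp, size-independent rates. A Lipschitz constant that makes the GDA bound small exists whenever the unlabeled divergence is small. Two questions remain: which domains allow spectral GNNs to attain these rates, and what happens when the edge contrast $b$ grows with the graph.

# Appendix

## A Information Identities

Let $z_0=(0,b\mathbf 1)$, so that $\mathbb E\|Z-z_0\|^2\le b^2V$. For $a\in[0,1]$, the weakened signal $Z^a=z_0+a(Z-z_0)$ also defines a domain. Denote its graph law by $\mathbb P_{t,a}$ and its Bayes predictor by $m_{t,a}$.

The log-likelihood ratio of a signal $z=(M,\Theta)$ against $z_0$ is
$$\ell_t(G,z)=\sqrt t\langle X,M\rangle-\tfrac t2\|M\|_F^2+\sum_e\big[A_e\log(\Theta_e/b)+t\rho_e(b-\Theta_e)\big].$$
Put
$$F_{t,a}(G)=\log\int e^{\ell_t(G,z^a)}\mu(dz),\qquad\Phi(t,a)=\mathbb E_{\mathbb P_{t,a}}F_{t,a}=\mathrm{KL}(\mathbb P_{t,a}\|\mathbb P_{t,0}).$$
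If $G+e$ has one more edge in slot $e$, then, suppressing subscripts,
$$\nabla_XF=\sqrt t\,m^M,\qquad F(G+e)-F(G)=\log(m_e/b).\tag{5}$$

With $\mathrm{kl}(x\|y)=x\log(x/y)-x+y$, define
$$\phi(z)=\tfrac12\|M\|_F^2+\sum_e\rho_e\,\mathrm{kl}(\Theta_e\|b),\qquad\psi(z)=\tfrac12\|M\|_F^2+\sum_e\rho_e\,\mathrm{kl}(b\|\Theta_e),$$
$$\chi(z)=\phi(z)+\psi(z)=\|M\|_F^2+\sum_e\rho_e(b-\Theta_e)\log(b/\Theta_e).$$
These functions and their gradients vanish at $z_0$. Relative to the norm $\|\cdot\|$,
$$b^{-1}I\preceq\nabla^2\phi\preceq I,\qquad0\preceq\nabla^2\psi\preceq bI,\qquad0\preceq\nabla^2\chi\preceq2bI.\tag{6}$$
We use (6) through Taylor expansion about a conditional expectation, where the linear term has mean zero.

**Lemma 4.** For $t,a>0$, we have $\partial_t\Phi=\mathbb E\phi(m_{t,a})$ and $\partial_a\Phi=\frac ta\mathbb E\chi(m_{t,a})$.

*Proof.* Compact support justifies differentiating both the law and the integrand in $\mathbb EF$.

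For $a$, the integrand contributes zero, because $e^F$ is a density against a law that does not depend on $a$. By (5), differentiating the law gives
$$t\,\mathbb E\Big[\langle M,m^M\rangle+\sum_e\rho_e(\Theta_e-b)\log(m_e/b)\Big].$$
Now use $\mathbb E[Z-z_0\mid G]=(m-z_0)/a$.

For $t$, it suffices to take $a=1$. The law contributes $\mathbb E[\frac12\|m^M\|_F^2+\sum_e\rho_em_e\log(m_e/b)]$. The integrand contributes $\mathbb E\,\partial_t\ell_t(G,Z)=\mathbb E\sum_e\rho_e(b-m_e)$. Their sum is $\mathbb E\phi(m)$. ∎

**Lemma 5.** Let $U$ be discrete side information, independent of the observations given $Z$, whose joint law with $Z$ does not depend on $t$. Put $\Delta^U(t)=\mathbb E\|\mathbb E[Z\mid G,U]-m_t(G)\|^2$. Then
$$\int_1^2\Delta^U(t)\,dt\le2b\,I(Z;U).$$

*Proof.* Write $G_t$ for the graph at level $t$. Averaging $\Phi(t,1)$ over the conditional domains given $U$, and subtracting the unconditional value, gives $I(U;G_t)\in[0,I(Z;U)]$. By Lemma 4 and (6), its derivative is
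$$\mathbb E\phi(\mathbb E[Z\mid G_t,U])-\mathbb E\phi(m_t)\ge\Delta^U(t)/(2b).$$
Integrate over $[1,2]$. ∎

**Lemma 6.** For $0<\tau\le1/2$, the function
$$\Delta^-(t)=\mathbb E\chi(m_t)-\frac{\Phi(t,1)-\Phi(t,1-\tau)}{\tau t}$$
is nonnegative, and $\int_1^2\Delta^-(t)\,dt\le c\tau V$.

*Proof.* An observation of $Z^a$ can be simulated from one of $Z$. Replace $X$ by $aX+\sqrt{1-a^2}\,\Xi'$ with fresh Gaussian noise. Keep each edge with probability $a$, and add $\mathrm{Poisson}((1-a)t\rho_eb)$ edges to slot $e$.

Let $n_a$ be the conditional mean of $Z$ given the result. It is a conditional expectation of $m_t$, and $m_{t,a}=z_0+a(n_a-z_0)$. By Lemma 4 and convexity,
$$0\le\partial_a\Phi\le t\,\mathbb E\chi(n_a)\le t\,\mathbb E\chi(m_t)\le ctV.\tag{7}$$
This proves $\Delta^-\ge0$.

Let $a\ge1-\tau$. Since $\phi(m_{t,a})\le\phi(n_a)$, Lemma 4, (6) and (7) give
$$\frac1{2b}\int_1^2\mathbb E\|m_t-n_a\|^2dt\le\int_1^2\partial_t\big[\Phi(t,1)-\Phi(t,a)\big]dt\le\Phi(2,1)-\Phi(2,a)\le c\tau V.$$
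Also, $\chi(n_a)-\chi(m_{t,a})\le2b\tau\|n_a-z_0\|^2$ by (6). Therefore
$$\mathbb E\chi(m_t)-\tfrac1t\partial_a\Phi\le\mathbb E\chi(m_t)-\mathbb E\chi(m_{t,a})\le b\,\mathbb E\|m_t-n_a\|^2+c\tau V.$$
Average over $a\in[1-\tau,1]$ and integrate over $t$. ∎

## B Proof for Lemma 1

Fix $t\in[1,2]$. Randomly swapping $G$ and $G'$ changes neither side of (1), so assume the coupling is symmetric. Write
$$F=F_{t,1},\qquad m=m_t(G),\qquad m'=m_t(G'),\qquad\Gamma=\mathbb E\|m-m'\|^2.$$

We use three standard facts about counting processes with bounded intensities (Brémaud, 1981).

- The intensity in the process's own filtration is the conditional expectation of its intensity in a larger filtration.
- This intensity, as a functional of the past, determines the law.
- For intensities $\lambda_e$, the path density is proportional to $\prod_e\big(e^{-\int\lambda_e}\prod_{\text{jumps }s}\lambda_e(s)\big)$.

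**Step 1: one edge process with two interpretations.** In this step, condition on $(G,G')$. Let $\nu$ and $\nu'$ be the posterior laws of the signal at $G$ and $G'$. We describe two experiments, each producing counting processes $R=(R_e(s))_{e\in\mathcal E,\,s\le\tau}$.

In the first, draw $Z\sim\nu$. Let the $R_e$ be independent Poisson processes of rates $t\rho_e(b-\Theta_e)$. Let $p_e(s)$ be the posterior mean of $\Theta_e$ given $R$ before time $s$. Bayes' formula defines it as a functional of the path; set it to $b$ where the formula's denominator vanishes. In its own filtration, $R_e$ has intensity $t\rho_e(b-p_e(s))$.

For the second experiment, define path functionals $T_e$ and $q_e$ by
$$T_e(0)=0,\qquad\dot T_e(s)=\frac{b-p_e(s)}{q_e(s)},$$
where $q_e(s)$ is the mean of $\Theta_e$ under $\nu'$ reweighted by
$$\prod_f\Theta_f^{R_f(s-)}e^{-t\rho_f\Theta_fT_f(s)}.$$
Between jumps this is an ordinary differential equation that is Lipschitz in $T$. Since $q_e\ge1$, we have $0\le\dot T_e\le b$.

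Draw $Z'\sim\nu'$ and independent Poisson processes $\Pi_e$ of rates $t\rho_e\Theta'_e$. Construct $R_e(s)=\Pi_e(T_e(s))$ jump by jump. Given $Z'$, its intensity is $t\rho_e\dot T_e\Theta_e'$. By the density formula, $q_e(s)$ is the posterior mean of $\Theta'_e$. The intensity of $R_e$ in its own filtration is therefore
$$t\rho_e\dot T_eq_e=t\rho_e(b-p_e).$$

So $R$ has the same law in both experiments. Glue them along $R$, taking $Z$ and $Z'$ independent given $R$.

Let $\nu'_R$ be the law of $Z'$ given $R$. In the likelihood ratio of the second experiment, the compensator difference $\int t\rho_e\dot T_e(\Theta'_e-q_e)\,ds$ has mean zero. Hence
$$\mathbb E\,\mathrm{KL}(\nu'_R\|\nu')=\mathbb E\sum_e\int_0^\tau\log(\Theta'_e/q_e)\,dR_e .$$
It follows that
$$\mathbb E\Big[\sum_eR_e(\tau)\log\frac{\Theta'_e}b-\mathrm{KL}(\nu'_R\|\nu')\Big]=-t\,\mathbb E\int_0^\tau\sum_e\rho_e(b-p_e)\log\frac b{q_e}\,ds.\tag{8}$$

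From now on, expectations also average over $(G,G')$.

**Step 2: erasing signal lowers the likelihood.** Put
$$G^+=\big(X-\tau\sqrt t\,M,\ A+R(\tau)\big).$$
By the first experiment, $G^+\sim\mathbb P_{t,1-\tau}$. Thus
$$\mathbb EF(G^+)=\Phi(t,1-\tau)-\mathrm{KL}(\mathbb P_{t,1-\tau}\|\mathbb P_{t,1})\le\Phi(t,1-\tau).\tag{9}$$

**Step 3: the other posterior limits the decrease.** By the Gibbs variational inequality,
$$F(G^+)-F(G')=\log\int e^{\ell_t(G^+,z)-\ell_t(G',z)}\nu'(dz)\ge\int\big[\ell_t(G^+,z)-\ell_t(G',z)\big]\nu'_R(dz)-\mathrm{KL}(\nu'_R\|\nu').$$
Given $(G,G',R,Z)$, the law of $Z'$ is $\nu'_R$. At $z=Z'$, the bracket equals
$$\sqrt t\langle X-X',M'\rangle-\tau t\langle M,M'\rangle+\sum_e\big(A_e-A'_e+R_e(\tau)\big)\log(\Theta'_e/b).$$
By symmetry of the coupling,
$$\mathbb E\langle X-X',M'\rangle=\mathbb E\langle X-X',m'^M\rangle=-\tfrac12\mathbb E\langle X-X',m^M-m'^M\rangle.$$
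Take expectations and use (8), (9) and $\mathbb EF(G')=\Phi(t,1)$. This gives
$$\Phi(t,1)-\Phi(t,1-\tau)\le\mathcal T+\tau t\,\mathcal O,\tag{10}$$
where
$$\mathcal T=\tfrac{\sqrt t}2\big(\Gamma\,\mathbb E\|X-X'\|_F^2\big)^{1/2}+\log b\ \mathbb E|A-A'|_1,$$
$$\mathcal O=\mathbb E\langle M,M'\rangle+\frac1\tau\mathbb E\int_0^\tau\sum_e\rho_e(b-p_e)\log\frac b{q_e}\,ds.$$

**Step 4: bounding the overlap $\mathcal O$.** Let $\sigma$ be an independent uniform time in $[0,\tau]$. Define
$$\mathbf p=\big(\mathbb E[M\mid G,G',R],\,p(\sigma)\big),\qquad\mathbf q=\big(\mathbb E[M'\mid G,G',R],\,q(\sigma)\big).$$
Their conditional means given $(G,G')$ are $m$ and $m'$. Conditional independence gives $\mathbb E\langle M,M'\rangle=\mathbb E\langle\mathbf p^M,\mathbf q^M\rangle$.

For $x,y\in[1,b]$,
$$(b-x)\log(b/y)=\mathrm{kl}(x\|b)+\mathrm{kl}(b\|y)-\mathrm{kl}(x\|y),\qquad\mathrm{kl}(x\|y)\ge\frac{(x-y)^2}{2b}.$$
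Use this for the edges and polarization for the features. Then (6) and Jensen's inequality give
$$\begin{aligned}\mathcal O&\le\mathbb E\phi(\mathbf p)+\mathbb E\psi(\mathbf q)-\frac1{2b}\mathbb E\|\mathbf p-\mathbf q\|^2\\&\le\mathbb E\chi(m)+\frac12\mathbb E\|\mathbf p-m\|^2+\frac b2\mathbb E\|\mathbf q-m'\|^2-\frac\Gamma{2b}.\end{aligned}\tag{11}$$
Here we also used that $m$ and $m'$ have the same law.

**Step 5: the extra edges reveal little.** Consider two kinds of side information, each with independent coordinates given the signal:
$$U_{1,e}\sim\mathrm{Poisson}\big(2\tau\rho_e(b-\Theta_e)\big),\qquad U_{2,e}\sim\mathrm{Poisson}(2b\tau\rho_e\Theta_e).$$
In the first experiment, $R$ can be simulated from $U_1$ by thinning and assigning uniform times. In the second, $R$ is a function of $(G,G')$ and the processes $\Pi_e$ on $[0,b\tau]$. Those processes can be simulated from $U_2$ for the signal $Z'$.

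Given $(G,G')$, the law of $Z$ depends only on $G$, and that of $Z'$ only on $G'$. Conditional Jensen, applied to each coordinate, therefore gives
$$\mathbb E\|\mathbf p-m\|^2\le\Delta^{U_1}(t),\qquad\mathbb E\|\mathbf q-m'\|^2\le\Delta^{U_2}(t).$$
The right sides do not depend on the coupling.

Mutual information is at most the average divergence from any fixed reference law. Use the product Poisson law obtained by replacing $b-\Theta_e$, respectively $\Theta_e$, by $b$. Since $\mathrm{kl}(x\|b)\le b$ on $[0,b]$, we get $I(Z;U_i)\le2b^2\tau V$. By Lemma 5, $\int_1^2\Delta^{U_i}(t)\,dt\le c\tau V$.

**Step 6: conclusion.** The left side of (10) equals $\tau t\,(\mathbb E\chi(m)-\Delta^-(t))$. Insert (11) and cancel $\mathbb E\chi(m)$:
$$\frac\Gamma{2b}\le\frac{\mathcal T}{\tau t}+\Delta^-+\frac12\Delta^{U_1}+\frac b2\Delta^{U_2}.$$
Since $t\ge1$,
$$\frac{\mathcal T}{\tau t}\le\frac\Gamma{4b}+\frac b{4\tau^2}\mathbb E\|X-X'\|_F^2+\frac{\log b}\tau\mathbb E|A-A'|_1 .$$
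This proves (1) with $\Delta_\tau=4b\Delta^-+2b\Delta^{U_1}+2b^2\Delta^{U_2}$. Lemma 6 and Step 5 bound its integral. ∎

## C Proofs for Lemma 2 and Theorem 1

*Proof of Lemma 2.* The cost $d_\tau(G,G')-\|m_t(G)-m_t(G')\|^2$ is continuous and bounded below. It is also bounded above by a sum of integrable functions of $G$ and of $G'$. By (1), its optimal transport value is at least $-\Delta_\tau(t)$.

For such costs, Kantorovich duality holds with attainment (Villani, 2009, Theorem 5.10). So there are integrable $f_1,f_2$, with values in $[-\infty,\infty)$, such that $f_1(G)+f_2(G')$ never exceeds the cost and $\mathbb Ef_1+\mathbb Ef_2\ge-\Delta_\tau(t)$.

Put $\xi=-(f_1+f_2)/2$. The cost is symmetric and vanishes on the diagonal. Hence $\xi\ge0$, $\mathbb E\xi\le\Delta_\tau(t)/2$, and
$$\|m_t(G)-m_t(G')\|^2\le d_\tau(G,G')+\xi(G)+\xi(G').\tag{12}$$

Writing edge counts in unary gives a map $J$ into a Hilbert space with $\|J(G)-J(G')\|^2=d_\tau(G,G')$. Enlarge this space by orthonormal vectors $\mathbf e_G$, one for each graph. By (12), the map
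$$J(G)+\sqrt{\xi(G)}\,\mathbf e_G\ \longmapsto\ m_t(G)\qquad(\xi(G)<\infty)$$
is 1-Lipschitz.

By Kirszbraun's theorem, a 1-Lipschitz map from a subset of one Hilbert space to another has a 1-Lipschitz extension $H$ to the whole space. Set $h(G)=H(J(G))$. This has the required stability, and $\|h(G)-m_t(G)\|^2\le\xi(G)$. ∎

*Proof of Theorem 1.* Put $\tau=b/C_X+4b\log b/C_A^2$. If $\tau>1/2$, the constant predictor $z_0$ suffices, since its regret is at most $b^2V$.

Otherwise, apply Lemmas 1 and 2 to the uniform mixture of the domains. At each level this gives a $(C_X,C_A)$-stable $h$. Let $U$ be the domain index. By orthogonality,
$$\frac1K\sum_jr_t^{\,j}(h)=r_t^{\mathrm{mix}}(h)+\Delta^U(t)\le\tfrac12\Delta_\tau(t)+\Delta^U(t).$$
Integrate, using Lemma 5 and $I(Z;U)\le\log K$. The infimum in the theorem is measurable, being an infimum of continuous functions of $t$.

In the invariant case, average $h$ over its conjugates by node permutations. By convexity this preserves stability and does not increase any regret. ∎

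## D Proofs for Theorem 2 and the Corollaries

*Proof of Theorem 2.* The minimizer $h_t$ exists by Arzelà–Ascoli and Fatou's lemma. It is unique by strict convexity and the full support of $\mathbb P_t$. The same compactness and uniqueness make it continuous in $t$.

Every family of $(1/\tau,1/\sqrt\tau)$-stable predictors satisfies
$$\int_1^2\mathbb E\|h_t(G)-h_t(G')\|^2dt\le V\Big(\frac{\delta_X^2}{\tau^2}+\frac{\delta_A^2}\tau\Big)\le2\tau V.\tag{13}$$
Together with Theorem 1 for $K=1$, this gives (2).

Let $h_t^*$ minimize $r^{\mathrm S}_t+r^{\mathrm T}_t$ in the same class. Then
$$\|m^{\mathrm S}_t(G)-m^{\mathrm T}_t(G')\|\le\|m^{\mathrm S}_t(G)-h_t^*(G)\|+\|h_t^*(G)-h_t^*(G')\|+\|h_t^*(G')-m^{\mathrm T}_t(G')\|.$$
Theorem 1 for $K=2$ and (13) give (3). Finally, (4) follows from (2) and (3). ∎

*Proof of Corollary 1.* For $C\ge1$, let $h_t^*$ be the equivariant $(C,C)$-stable minimizer of the joint regret. By Theorem 1 and Jensen's inequality,
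$$\epsilon_{\mathrm S}(h^*)+\epsilon_{\mathrm T}(h^*)\le c(C^{-1/2}+V^{-1/2}).$$
The function $G\mapsto\|h_t(G)-h^*_t(G)\|$ is permutation invariant and $(C_h+C)$-Lipschitz for $\eta$. The triangle inequality therefore gives
$$\epsilon_{\mathrm T}(h)\le\epsilon_{\mathrm S}(h)+(C_h+C)w+\epsilon_{\mathrm S}(h^*)+\epsilon_{\mathrm T}(h^*).$$
Take $C=w^{-2/3}$, or let $C\to\infty$ if $w=0$. ∎

*Proof of Corollary 2.* By Theorem 1, at some level $s\in[t-\gamma,t]$ there is a stable $h'$ with regret at most $cV(C_X^{-1}+C_A^{-2})/\gamma$.

Simulate a level-$s$ graph $G^-$ from $G$. To do so, replace $X$ by $\sqrt{s/t}\,X+\sqrt{1-s/t}\,\Xi'$ and keep each edge with probability $s/t$. This also shows that $\mathcal B$ is nonincreasing.

Put $h(G)=\mathbb E[h'(G^-)\mid G]$. Jensen's inequality gives the risk bound. For two inputs, use the same noise and the same coins on common edges. Neither expected distance increases, so $h$ is stable. ∎

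## E Proof for Lemma 3

Condition on $A$ and apply Appendix A with no edge slots. The function $F=F_{t,1}$ is convex in $X$. The stated equation holds exactly when $x^*=X-\lambda\sqrt t\,h$ is the Moreau proximal point, that is, the unique minimizer of $F(x)+\|X-x\|_F^2/(2\lambda)$.

Monotonicity of $\nabla F$ gives $\lambda\sqrt t\,\|h-h'\|_F^2\le\langle h-h',X-X'\rangle$. This proves the Lipschitz bound.

Convexity at $x^*$ and at $X$ gives
$$F(X-\lambda\sqrt t\,M)\ge F(x^*)+\lambda t\langle h,h-M\rangle,\qquad F(x^*)\ge F(X)-\lambda t\langle m_t(X),h\rangle.$$
Take expectations and argue as in (9):
$$\mathbb E\|h-M\|_F^2\le\mathbb E\|M\|_F^2-\frac{\Phi(t,1)-\Phi(t,1-\lambda)}{\lambda t}.$$
In the notation of Lemma 6, $\partial_a\Phi=ta\,\mathbb E\|n_a\|^2$, and $\mathbb E\|n_a\|^2$ is nondecreasing in $a$. So the last fraction is at least $(1-\lambda/2)\,\mathbb E\|n_{1-\lambda}\|^2$. Use $\mathbb E\|M\|_F^2-\mathbb E\|n_{1-\lambda}\|^2=\mathbb E\|M-n_{1-\lambda}\|^2$ and average over $A$. ∎

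## F Proof for Theorem 3

We use the known jump in estimation error at the threshold of a good code (see Merhav et al., 2010), and prove the version we need.

**Blocks.** For the first domain, set $\Theta\equiv1$. Split the feature coordinates into $k$ blocks of size $n=\lfloor N/k\rfloor$, with alphabet $\{-1,1\}$.

For the second, set $M=0$. Split the slots into $k$ blocks of size $L=\lfloor\binom N2/k\rfloor$, with alphabet $\{1,2\}$, and put $n=L/N$.

Leftover coordinates are constant. In both cases $n\asymp\tau V$.

For independent uniform letters, the information density of a block at level $t$ has mean $n\,i(t)+o(n)$ and variance $O(n)$.

- For features, $i$ is the mutual information of the binary-input Gaussian channel.
- For edges, $i(t)=t\,\mathbb E\,\mathrm{kl}(\Theta_e\|3/2)$. Indeed, with $\rho=1/N$, one slot has information density of mean $\rho\,i(t)+O(\rho^2)$ and absolute value at most $A_e\log2+t\rho$.

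In both cases $i'\ge c_1>0$ on $[1/2,2]$.

**Codes.** Put $t_j=1+(j-2)\tau$ for $1\le j\le k$. In block $j$, draw $\lceil e^{n\,i(t_j)}\rceil$ independent uniform codewords, and let the signal be a uniformly chosen one. Write $I_j(t)$ and $\mathcal B_j(t)$ for the block's mutual information and Bayes risk.

Shannon's random coding bound (Shannon, 1957) says that with $Q$ codewords, the expected decoding error is at most $\Pr(\text{information density}\le\log Q+x)+e^{-x}$ for every $x>0$. At level $t_j+\tau$, this tends to zero by Chebyshev's inequality. With Fano's inequality we get, on average over codebooks,
$$\mathcal B_j(t_j+\tau)=o(n),\qquad I_j(t_j+\tau)\ge n\,i(t_j)-o(n).$$
Concavity of mutual information in the input law gives $I_j(t_j-\tau)\le n\,i(t_j-\tau)+o(n)$ on average.

By Lemma 4 and (6), $I_j'=\mathbb E\phi(Z)-\mathbb E\phi(m_t)\le\mathcal B_j/2$. Since $\mathcal B_j$ is nonincreasing, the average of $\mathcal B_j(t_j-\tau)$ is at least $c_1n-o(n)$. For large $N$ we can thus fix codebooks with
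$$\mathcal B_j(t_j-\tau)-4\mathcal B_j(t_j+\tau)\ge c_1n/2.\tag{14}$$
Choose the signals of different blocks independently.

**Couplings.** Given $t\in[1,2]$, pick $j$ with $t\in[t_j+\tau,t_j+2\tau]$ and put $s=t_j-\tau$. Then $t-s\le3\tau$.

In block $j$, generate the signal $Z$, its level-$t$ observation $G$, and a level-$s$ observation $G^-$. For features, use the same Gaussian noise at both levels. For edges, obtain $G^-$ by thinning. Let $(Z',G')$ be a conditionally independent copy of $(Z,G)$ given $G^-$. Keep all observations outside this block identical in $G$ and $G'$.

This is a self-coupling of $\mathbb P_t$. Its feature cost is at most $4(\sqrt t-\sqrt s)^2n\le c\tau^3V$ in the first domain. Its edge cost is at most $4(t-s)n\le c\tau^2V$ in the second.

Within the block, $\mathbb E\|Z-Z'\|^2=2\mathcal B_j(s)$. By the triangle inequality,
$$\sqrt{2\mathcal B_j(s)}\le\|m_t(G)-m_t(G')\|_{L^2}+2\sqrt{\mathcal B_j(t)}.$$
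Squaring and applying (14) gives
$$\mathbb E\|m_t(G)-m_t(G')\|^2\ge\mathcal B_j(s)-4\mathcal B_j(t)\ge c_1n/2\ge c_0\tau V.\qquad∎$$
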